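# On the critical learning rate of Wasserstein ascent-descent dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** García Trillos and García Trillos proved that time averages of their Wasserstein ascent-descent dynamics become $\epsilon$-Nash equilibria of an adversarial learning problem if the total learning rate $\int_0^\infty\eta_t\,dt$ is of order $\epsilon$. We show that, in the same setting, the Nash gap tends to zero once this integral is below a fixed positive constant. On tori we remove summability and determine the exact threshold. For $\eta_t=c/(1+t)$, suitably weighted averages approach exact equilibria for all payoffs with curvature at most $\Lambda$ if and only if $c\Lambda\le\sqrt2-1$. We also determine exactly which weights $(1+t)^{-\beta}$, $0\le\beta\le1$, succeed. The convergence estimates are quantitative and apply directly to finite particle systems.

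## 1. Introduction

### 1.1. The problem

Let $\Theta$ be a space of parameters, $\mathcal Z$ a space of data, and $\mu\in\mathcal P(\mathcal Z)$ a data distribution. Write $\mathcal P_\mu$ for the set of probability measures on $\mathcal Z\times\mathcal Z$ with first marginal $\mu$. Following [4], we model adversarial training by the game
$$\min_{\nu\in\mathcal P(\Theta)}\ \max_{\pi\in\mathcal P_\mu}\ \mathcal U(\pi,\nu).$$
The learner chooses a distribution $\nu$ of parameters, and the adversary chooses a plan $\pi$ for moving each data point $z$ to a point $\tilde z$. The quality of a pair is measured by
$$\operatorname{Gap}(\pi,\nu):=\sup_{\pi'\in\mathcal P_\mu}\mathcal U(\pi',\nu)-\inf_{\nu'\in\mathcal P(\Theta)}\mathcal U(\pi,\nu').$$
The pair is an $\epsilon$-Nash equilibrium if its gap is at most $\epsilon$.

### 1.2. The dynamics

Let $\mathcal U_\pi(\pi,\nu;z,\tilde z)$ and $\mathcal U_\nu(\pi,\nu;\theta)$ be the first variations of $\mathcal U$. Given $\kappa>0$ and a locally integrable learning rate $\eta_t\ge0$, the dynamics of [4] are
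$$
\begin{cases}
\partial_t\pi_t=-\eta_t\operatorname{div}_{\tilde z}(\pi_t\nabla_{\tilde z}\mathcal U_\pi)+\kappa\,\pi_t\big(\mathcal U_\pi-\int\mathcal U_\pi\,d\pi_t(\cdot|z)\big),\\[2pt]
\partial_t\nu_t=\eta_t\operatorname{div}_\theta(\nu_t\nabla_\theta\mathcal U_\nu)-\kappa\,\nu_t\big(\mathcal U_\nu-\int\mathcal U_\nu\,d\nu_t\big),
\end{cases}\tag{1.1}
$$
with first variations evaluated at $(\pi_t,\nu_t)$. Particles follow gradients while their masses are reweighted. As in [4], solutions are understood through their characteristics; see section 2.

For a positive weight $w$ we set
$$(\bar\pi^w_t,\bar\nu^w_t):=\frac{\int_0^tw_s(\pi_s,\nu_s)\,ds}{\int_0^tw_s\,ds},\qquad \tau_t:=\int_0^t\eta_s\,ds,$$
and we omit the superscript when $w\equiv1$. A *mixture of the trajectory* is any pair $\int(\pi_t,\nu_t)\,d\lambda(t)$ with $\lambda\in\mathcal P([0,\infty))$. This includes all weighted averages and all individual iterates.

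### 1.3. Main results

**Assumption 1.1.** The payoff $\mathcal U$ is concave in $\pi$ and convex in $\nu$ under linear interpolation. The functions $\mathcal U,\mathcal U_\pi,\mathcal U_\nu,\nabla_{\tilde z}\mathcal U_\pi,\nabla_\theta\mathcal U_\nu$ are bounded by $M$ and are $L$-Lipschitz in each argument, with the distance $W_1$ on measures.

We say that $\mathcal U$ has *curvature at most* $\Lambda>0$ if $\tilde z\mapsto\nabla_{\tilde z}\mathcal U_\pi$ and $\theta\mapsto\nabla_\theta\mathcal U_\nu$ are $\Lambda$-Lipschitz for all values of the other arguments. One can always take $\Lambda=L$.

**Assumption 1.2.** One of the following holds.

- **(C)** $\Theta$ and $\mathcal Z$ are compact Euclidean domains with Lipschitz boundaries, on which the velocities $-\nabla_\theta\mathcal U_\nu$ and $\nabla_{\tilde z}\mathcal U_\pi$ always point into the interior (see Appendix A.2).
- **(T)** $\Theta$ and $\mathcal Z$ are flat tori, of any dimensions and side lengths.

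**Assumption 1.3.** We have $\pi_0\in\mathcal P_\mu$, and there is $k>0$ such that $\nu_0\ge k\,d\theta$ and $\pi_0(\cdot|z)\ge k\,d\tilde z$ for $\mu$-a.e. $z$.

With (C), these are the standing hypotheses of [4, Theorem 1.16]. That theorem assumes $4(L+M)^2\bar\eta<\epsilon$, where $\bar\eta:=\lim_{t\to\infty}\frac1t\int_0^t\tau_s\,ds=\int_0^\infty\eta_s\,ds$. It concludes that $\operatorname{Gap}(\bar\pi_t,\bar\nu_t)\le\epsilon$ for large $t$. Our first result removes the link between the learning rate and the accuracy.

**Theorem 1.4 (Exact equilibria).** *Suppose that Assumptions 1.1–1.3 hold. There is $\delta\in(0,\infty]$, depending only on $\mathcal U$ and the domains, such that for all $t>0$*
$$\operatorname{Gap}(\bar\pi_t,\bar\nu_t)\le2L(M\tau_t-\delta)_++\frac Ct\Big(1+\log(1+t)+\int_0^t(1+s)\eta_s\,ds\Big),$$
*where $C$ does not depend on $t$ or $\eta$. In case (T), $\delta=\infty$.*

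*In particular, the gap tends to zero in case (C) if $\bar\eta\le\delta/M$, and in case (T) if $\bar\eta<\infty$ or $t\eta_t\to0$.*

**Remark 1.5.** For any finite $\bar\eta$, the last term tends to zero by dominated convergence. Since $2LM\le(L+M)^2/2$, Theorem 1.4 contains [4, Theorem 1.16].

Theorem 1.4 does not give convergence for $\eta_t=c/(1+t)$, which is the form of the schedule listed for the experiments in [4]. At this rate a particle can travel a distance of order one between times $t$ and $2t$, so transport is no longer a vanishing perturbation. Our main result treats this regime. Define
$$\beta_*(b):=\frac{b(1+b)}{1-b},\qquad 0<b<1.$$
This function is increasing, and $\beta_*(\sqrt2-1)=1$.

**Theorem 1.6 (Convergence up to the critical rate).** *Suppose that Assumptions 1.1, 1.2 (T) and 1.3 hold, and that $\mathcal U$ has curvature at most $\Lambda$.*

1. *Let $\eta_t=c/(1+t)$ with $0<b:=c\Lambda\le\sqrt2-1$, and let $w_t=(1+t)^{-\beta}$ with $\beta_*(b)\le\beta\le1$. Then, for $t\ge2$,*
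$$\operatorname{Gap}(\bar\pi^w_t,\bar\nu^w_t)\le\begin{cases}C\,t^{-(1-\beta)},&\beta<1,\\ C/\log t,&\beta=1.\end{cases}$$
2. *Let $\eta$ be positive, nonincreasing and $C^1$, with $\limsup_{t\to\infty}\Lambda t\eta_t<b<\sqrt2-1$. There is an explicit weight $w$, depending only on $\eta$ and $\Lambda$, for which $\operatorname{Gap}(\bar\pi^w_t,\bar\nu^w_t)=O(t^{\beta_*(b)-1}\log t)$.*

**Example 1.7.** Let $\Theta=[-1,1]^d$ and $\mathcal Z=[-1,1]^{d'}$, and let $\mathcal U$ satisfy Assumption 1.1, with no boundary condition. Robust regression with a shallow sigmoid network and squared loss, as in [4, section 1.2], is an instance.

Substituting $\theta_i=\sin\vartheta_i$, and likewise in $\mathcal Z$, gives a game on tori with curvature at most $\Lambda+M$. Pushforward is linear and maps the new strategy sets onto the old ones, so convexity-concavity and gaps are preserved. Theorem 1.6 therefore yields exact equilibria of the original game. In the original variables, the substitution multiplies the velocity components by $1-\theta_i^2$ and $1-\tilde z_i^2$.

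Both the constant $\sqrt2-1$ and the exponent $\beta_*$ are optimal. We call a payoff *bilinear* if $\mathcal U(\pi,\nu)=\iint K(\theta,\tilde z)\,d\nu\,d\pi$. In the next two theorems $\mu$ is a Dirac mass.

**Theorem 1.8 (Sharpness).** *Let $\kappa,c,\Lambda>0$, $b=c\Lambda$ and $\eta_t=c/(1+t)$. In each case below there are tori and a bilinear payoff, with $K\in C^3$ and curvature at most $\Lambda$, such that the solution started from the uniform distributions has the stated property.*

1. *If $b>\sqrt2-1$, the gaps of all mixtures of the trajectory are bounded below by one positive constant.*
2. *If $b\le\sqrt2-1$ and $w_t=(1+t)^{-\beta}$ with $0\le\beta<\beta_*(b)$, then $\limsup_{t\to\infty}\operatorname{Gap}(\bar\pi^w_t,\bar\nu^w_t)>0$.*

Our last theorem covers larger learning rates. It also shows that in case (C) the bound on $\bar\eta$ in Theorem 1.4 cannot be dropped.

**Theorem 1.9.** *There are a constant $C_0$ and two smooth bilinear games, one of type (C) on intervals and one of type (T) on circles, with the following property. Let $\kappa>0$ and let $\eta$ be positive and continuous, with $\int_0^\infty\eta_t\,dt>C_0$ for the first game and $\liminf_{t\to\infty} t\eta_t>C_0$ for the second. Then there are smooth positive initial densities for which every mixture of the trajectory has gap at least $1/50$.*

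Multiplying $\mathcal U$ by a positive constant is equivalent to multiplying $\eta$ and $\kappa$ by it. So when $t\eta_t\to\infty$, Theorem 1.9 gives counterexamples of arbitrarily small curvature. Together, the four theorems classify the power laws.

**Corollary 1.10.** *Fix $\kappa,c,\Lambda>0$ and $\alpha\ge0$, and let $\eta_t=c(1+t)^{-\alpha}$. Consider all games and initial data satisfying Assumptions 1.1, 1.2 (T) and 1.3 with curvature at most $\Lambda$. There is a weight $w$ such that $\operatorname{Gap}(\bar\pi^w_t,\bar\nu^w_t)\to0$ for all of them if and only if*
$$\alpha>1,\qquad\text{or}\qquad\alpha=1\ \text{ and }\ c\Lambda\le\sqrt2-1.$$
*The weight $w\equiv1$ has this property if and only if $\alpha>1$.*

### 1.4. Literature review

The closest works are [4] and the paper of Domingo-Enrich, Jelassi, Mensch, Rotskoff and Bruna [2]. The latter treats bilinear games on closed manifolds with constant $\eta$, and obtains an $\epsilon$-equilibrium at a prescribed time when $\eta/\kappa$ is small in terms of $\epsilon$. Both build on an entropy argument of Chizat [1] and count transport as an error. The theorem of [4] for adversaries satisfying a Polyak–Łojasiewicz condition also assumes $\bar\eta<\infty$.

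Wang and Chizat [10] prove local exponential convergence of a proximal particle scheme near a unique nondegenerate equilibrium. Lascu, Majka and Szpruch [5] study entropy-regularized games without transport. Xie et al. [12] combine the learner's equation in (1.1) with a logit best response for the adversary.

For the related Langevin descent-ascent dynamics, convergence is known locally [9, 11], with separated time scales [6], and when the gradients themselves are averaged in time [7]. Mourrat and Pillaud-Vivien [8] show that global convergence can fail.

We know of no earlier global guarantee of exact equilibria for (1.1) with a nonsummable learning rate and general payoffs. The new ingredients here are a quadratic barrier for the cumulative losses of the particles (Proposition 3.1) and a construction that saturates it.

We borrow the following ideas:

- The reduction from gaps to regrets is classical [3].
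- Lemma 2.2 is a pathwise form of the entropy estimates in [1, 2, 4].
- The term $|a|^2/(2\eta)$ in the barrier comes from the analysis of online gradient descent [13].
- Theorem 1.9 uses the double-well payoff of [8] and the contraction around its limit cycle exploited there. We add the control of the masses.

### 1.5. Outline

Section 2 reduces the problem to estimates for a single population of particles. Section 3 proves Theorems 1.4 and 1.6, and section 4 proves Theorems 1.8 and 1.9. Section 5 lists some remaining questions.

## 2. Lagrangian interpretation of the dynamics

A *population* on a space $\mathcal X$ is specified by $\rho_0\in\mathcal P(\mathcal X)$ and potentials $V_t$. It evolves according to
$$\dot X_t=-\eta_t\nabla V_t(X_t),\quad X_0=\mathrm{id},\qquad A_t:=\int_0^tV_s(X_s)\,ds,\qquad\rho_t=\frac{(X_t)_\sharp(e^{-\kappa A_t}\rho_0)}{\int e^{-\kappa A_t}\,d\rho_0}.\tag{2.1}$$
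Adding a function of time to $V_t$ does not change $\rho_t$.

A solution of (1.1) is a continuous curve in $\mathcal P_\mu\times\mathcal P(\Theta)$ for which $\nu_t$ is the population with potentials $\mathcal U_\nu(\pi_t,\nu_t;\cdot)$, and $\pi_t(\cdot|z)$ is the population with potentials $-\mathcal U_\pi(\pi_t,\nu_t;z,\cdot)$. It exists and is unique (Appendix A.1). Statements about all populations refer to these, up to a $\mu$-null set of $z$.

The *regret* of a population is
$$\operatorname{Reg}^w_t:=\max_{y\in\mathcal X}\int_0^tw_s\Big(\int V_s\,d\rho_s-V_s(y)\Big)ds.$$

**Lemma 2.1.** *If all populations have $\operatorname{Reg}^w_t\le r$, then $\operatorname{Gap}(\bar\pi^w_t,\bar\nu^w_t)\le2r/\int_0^tw_s\,ds$.*

*Proof.* For $\pi\in\mathcal P_\mu$ and $\nu\in\mathcal P(\Theta)$, concavity and convexity give
$$\mathcal U(\pi,\nu_s)-\mathcal U(\pi_s,\nu)\le\int\mathcal U_\pi\,d(\pi-\pi_s)+\int\mathcal U_\nu\,d(\nu_s-\nu).$$
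Multiply by $w_s$ and integrate in time. Each term on the right contributes at most $r$; for the first, disintegrate $\pi$ and $\pi_s$ over their common marginal $\mu$. Jensen's inequality on the left gives the claim. ∎

Let $\mathsf m(r)$ be the infimum of $\rho_0(B(x,r))$ over all populations and all centers $x$. Define the nondecreasing function
$$\mathcal E(t):=\inf_{r>0}\Big\{\frac1\kappa\log\frac1{\mathsf m(r)}+Lr\int_0^te^{\Lambda\tau_s}ds\Big\}.$$
Under Assumptions 1.2 and 1.3 we have $\mathsf m(r)\ge k'r^D$ for $r\le1$, where $k'>0$ and $D$ is the larger of the two dimensions. Taking $r=e^{-\Lambda\tau_t}/(1+t)$ gives
$$\mathcal E(t)\le C\big(1+\log(1+t)+\tau_t\big).\tag{2.2}$$

The next lemma says that no particle does much better than its population.

**Lemma 2.2.** *Normalize the potentials so that $\int V_t\,d\rho_t=0$ for all $t$. Then $A_t(x)\ge-\mathcal E(t)$ for all $x$ and $t$.*

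*Proof.* The logarithmic derivative of $\int e^{-\kappa A_t}d\rho_0$ is $-\kappa\int V_t\,d\rho_t=0$, so this integral equals $1$. By Gronwall's inequality, $X_s$ is $e^{\Lambda\tau_s}$-Lipschitz. Restricting the integral to $B(x,r)$ therefore gives
$$1\ge\mathsf m(r)\exp\Big(-\kappa A_t(x)-\kappa Lr\int_0^te^{\Lambda\tau_s}ds\Big).$$
Take logarithms and optimize over $r$. ∎

## 3. Long term behavior and exact Nash equilibria

Throughout this section we fix one population and normalize its potentials as in Lemma 2.2.

### 3.1. The case of small learning rates

*Proof of Theorem 1.4.* Fix $t$, and let $y$ minimize $\int_0^tV_s\,ds$. We claim that some $x$ satisfies
$$|X_t(x)-y|\le(M\tau_t-\delta)_+.$$
In case (T) the map $X_t$ is onto, so the claim holds with $\delta=\infty$.

In case (C), Lemma A.1 provides $\delta>0$ with $\overline B(y,\delta)\subset\mathcal X$. Let $\lambda=\min\{1,\delta/(M\tau_t)\}$. Since $|X_t(x)-x|\le M\tau_t$, the continuous map $x\mapsto y-\lambda(X_t(x)-x)$ sends this ball into itself. By Brouwer's theorem it has a fixed point. At that point $X_t(x)-y=(1-\lambda)(X_t(x)-x)$, which proves the claim.

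For $s\le t$ we then have $|X_s(x)-y|\le(M\tau_t-\delta)_++M(\tau_t-\tau_s)$. By Lemma 2.2,
$$\operatorname{Reg}_t=-\int_0^tV_s(y)\,ds\le\mathcal E(t)+Lt(M\tau_t-\delta)_++LM\int_0^ts\eta_s\,ds.$$
Lemma 2.1 and (2.2) complete the proof. ∎

### 3.2. The critical case

We now bound the cumulative losses of all particles at once by a quadratic function of their current positions. Applying Lemma 2.2 at the minimum of this quadratic gives a coercive term that absorbs the error due to transport.

**Proposition 3.1.** *Assume (T), and let $\eta$ be positive, nonincreasing and $C^1$. Let $H>0$ solve $\dot H=\Lambda(1+2\eta H)$, and put*
$$h:=\eta H,\qquad\gamma:=\Big(\Lambda\eta-\frac{\dot\eta}\eta\Big)\frac h{1+h}.$$
*If $w>0$ is $C^1$ and $\dot w\le-\gamma w$, then*
$$\operatorname{Reg}^w_t\le w_t\,\mathcal E(t)+\int_0^t|\dot w_s|\,\mathcal E(s)\,ds.\tag{3.1}$$

*Proof.* Lift the potentials and the flow to Euclidean space, where each $X_t$ is a bijection. Fix a point $y$ and write $\sigma=1/\eta$.

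*Step 1: the barrier.* Let $a_t$ solve
$$(\sigma+H)\dot a+\dot\sigma a=-\nabla V_t(y)-h\nabla V_t(y+a),\qquad a_0=0.\tag{3.2}$$
This equation is globally Lipschitz in $a$ on bounded time intervals. Set
$$E_t:=\int_0^t\Big(V_s(y)+\frac{\Lambda+\dot\sigma_s}2|a_s|^2\Big)ds.$$
For an arbitrary trajectory $x_t=X_t(x_0)$, define $u_t:=x_t-y-a_t$ and
$$Q_t:=E_t-\frac\sigma2|a|^2-\sigma a\cdot u+\frac H2|u|^2.$$
Using $\dot u=-\eta\nabla V(x)-\dot a$ and then (3.2), we find
$$
\begin{aligned}
\dot Q&=V(y)+\frac\Lambda2|a|^2+a\cdot\nabla V(x)-\big((\sigma+H)\dot a+\dot\sigma a+h\nabla V(x)\big)\cdot u+\frac{\dot H}2|u|^2\\
&=V(y)+\nabla V(y)\cdot u+\frac\Lambda2|a|^2+a\cdot\nabla V(x)-h\big(\nabla V(x)-\nabla V(y+a)\big)\cdot u+\frac{\dot H}2|u|^2.
\end{aligned}
$$
Since $x-(y+a)=u$, the last two terms sum to at least $(\dot H/2-h\Lambda)|u|^2=\frac\Lambda2|u|^2$. Since $y+u=x-a$, Taylor's inequality at $y$ and then at $x$ gives
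$$\dot Q\ \ge\ V(x-a)+a\cdot\nabla V(x)+\frac\Lambda2|a|^2\ \ge\ V(x).$$
As $Q_0\ge0$, Lemma 2.2 yields $Q_t\ge A_t(x_0)\ge-\mathcal E(t)$ along every trajectory.

*Step 2: coercivity.* Neither $a$ nor $E$ depends on the trajectory. Because $X_t$ is onto, for each fixed $t$ we may choose the trajectory with $u_t=a_t/h_t$. This gives
$$E_t+\mathcal E(t)\ge\frac{\sigma(1+h)}{2h}|a_t|^2\ge0.\tag{3.3}$$

*Step 3: integration.* By (3.3) and $\dot\sigma\ge0$,
$$V_t(y)=\dot E-\frac{\Lambda+\dot\sigma}2|a|^2\ge\dot E-\gamma(E+\mathcal E).$$
Hence $wV_t(y)\ge w\dot E+\dot w(E+\mathcal E)$, and so
$$\int_0^tw_sV_s(y)\,ds\ge w_tE_t-\int_0^t|\dot w_s|\,\mathcal E(s)\,ds.$$
Since $E_t\ge-\mathcal E(t)$ and $y$ was arbitrary, (3.1) follows. ∎

*Proof of Theorem 1.6.* In both parts, (2.2) gives $\mathcal E(t)\le C(1+\log(1+t))$.

(1) Take $H_t=\Lambda(1+t)/(1-2b)$. Then $h=b/(1-2b)$, the equation for $H$ holds, and $\gamma_t=\beta_*(b)/(1+t)$. So $w_t=(1+t)^{-\beta}$ is admissible in Proposition 3.1. Since $\beta>0$, the right side of (3.1) is bounded in $t$, and Lemma 2.1 gives the result.

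(2) Take $H_0=1$ and $w_t=\exp(-\int_0^t\gamma_s\,ds)$. Then (3.1) gives $\operatorname{Reg}^w_t\le\mathcal E(t)$. From $\dot h=(\dot\eta/\eta)h+\Lambda\eta(1+2h)$ we get
$$w_t=\frac{1+h_t}{1+h_0}\exp\Big(-\Lambda\int_0^t\eta_s\frac{1+3h_s}{1+h_s}\,ds\Big).$$
Choose $b'\in(0,b)$ with $\Lambda t\eta_t\le b'$ for large $t$. For such $t$ we have $\frac d{dt}(t^{-2b'}H)\le\Lambda t^{-2b'}$, and hence $\limsup h_t\le b'/(1-2b')$. Eventually, therefore, $\frac{1+3h}{1+h}\le\frac{1+b}{1-b}$, which gives $w_t\ge C^{-1}(1+t)^{-\beta_*(b)}$. Lemma 2.1 finishes the proof. ∎

**Remark 3.2 (Finitely many particles).** Proposition 3.1 does not use Assumption 1.3. Let $\mu$ be finitely supported, and start each population from $N$ equally weighted particles forming a $CN^{-1/D}$-net. For $\eta_t=c/(1+t)$ we then have $\mathcal E(t)\le\kappa^{-1}\log N+CN^{-1/D}(1+t)^{1+b}$. So, for $b<\sqrt2-1$, $\beta_*(b)\le\beta<1$ and $t\ge1$, the particle system satisfies
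$$\operatorname{Gap}(\bar\pi^w_t,\bar\nu^w_t)\le C\big(t^{\beta-1}\log N+N^{-1/D}t^b\big).$$
In fixed dimension, accuracy $\epsilon$ is thus reached with $N$ and $t$ polynomial in $1/\epsilon$.

**Remark 3.3 (Unique equilibria).** If $b<\sqrt2-1$ and the equilibrium $(\pi^*,\nu^*)$ is unique, the unweighted averages also converge to it. Indeed, take $\beta=\beta_*(b)$. By compactness and continuity of the gap, the weighted averages converge to $(\pi^*,\nu^*)$. For continuous $f$ this means that $F_t:=\int_0^tw_s\int f\,d(\nu_s-\nu^*)\,ds=o(t^{1-\beta})$. Integration by parts gives $\int_0^t(1+s)^\beta\,dF_s=o(t)$. The same argument applies to $\pi$.

## 4. Sharpness of the results

Write $\mathbb T=\mathbb R/\mathbb Z$. Since $\mu$ is now a Dirac mass, we identify $\pi$ with its second marginal.

The proof of Theorem 1.8 has two ingredients. The first is a periodically varying well. Its center has negative average loss, yet the particles near the center accumulate positive loss, so the learner abandons a good strategy. The second is a clock, kept by the adversary, that drives the well periodically in the time $s=\log(1+t)$.

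### 4.1. A well that the learner abandons

**Lemma 4.1.** *Let $0<b_0<\min\{b,1/2\}$, and let $\beta\in[0,1]$ satisfy $\beta<\beta_*(b_0)$. There are a smooth compactly supported $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=0$, a smooth $p:\mathbb R\times\mathbb T\to\mathbb R$ vanishing for $|x|\ge1$, and constants $q,\epsilon_0,C>0$ with the following properties.*

1. *$|\phi''+\partial_x^2p|\le b$.*
2. *$\int_0^1e^{(1-\beta)s}p(0,s)\,ds<0$.*
3. *Let $s\mapsto\lambda_s\in\mathcal P(\mathbb T)$ be continuous, and put $v_s=\phi+\int p(\cdot,\varphi)\,d\lambda_s(\varphi)$. Let $s_0,s_1\ge0$ and $\varphi_0\in\mathbb T$, and suppose that $W_1(\lambda_s,\delta_{s+\varphi_0})\le\epsilon_0$ whenever $s_0\le s\le s_1$. Then every solution of $\dot x_s=-v_s'(x_s)$ with $|x_{s_1}|\le1$ satisfies*
$$\int_0^{s_1}e^sv_s(x_s)\,ds\ge qe^{s_1}-Ce^{s_0}.$$

*Proof.* Dots denote derivatives in $s$, and primes denote derivatives in $x$. Fix $b_1$ with $b_0<b_1<\min\{b,1/2\}$, and put $h_*=b_0/(1-2b_0)$.

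*Step 1: the curvature.* For small $\epsilon>0$, choose a smooth $1$-periodic function $h>0$ with
$$h_{1/2}=h_*,\qquad\dot h_{1/2}=-2h_*,\qquad|h-h_*|\le\epsilon,\qquad-2h_*\le\dot h\le\epsilon.$$
A smoothed sawtooth with a sufficiently short descent has these properties. Define
$$B:=\frac{\dot h+h}{1+2h},\qquad\Gamma:=B-(1-\beta)\frac h{1+h}-\frac{\dot h}{(1+h)^2}.$$
Since $h_*/(1+2h_*)=b_0$, we have $\max|B|<b_1$ when $\epsilon$ is small. Moreover,
$$\Gamma_{1/2}=-b_0-\frac{(1-\beta)b_0}{1-b_0}+\frac{2b_0(1-2b_0)}{(1-b_0)^2}=\frac{b_0}{1-b_0}\big(\beta-\beta_*(b_0)\big)<0.$$

*Step 2: the potentials.* Let $\phi(x)=b_1x^2/2$ on $[-R,R]$, where $R>1$ is chosen in Step 3. For $|x|>R$, multiply this expression by $\chi_0(\epsilon'\log(|x|/R))$, where $\chi_0$ is a smooth nonincreasing function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Then $|\phi''|\le b_1+O(\epsilon')\le b$ for small $\epsilon'$.

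Fix a smooth cutoff $\chi$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. For $0<r<\frac14$, let $f$ be smooth and even, with $f(0)=0$, $0\le f''\le1$, $f''=1$ on $[-r,r]$, and $f''=0$ outside $[-2r,2r]$. Put
$$p(x,s):=\chi(x)\big[(B_s-b_1)f(x)+\alpha_s+g_sx\big],\qquad U_s:=\phi+p(\cdot,s),$$
with periodic $\alpha$ and $g$ to be chosen.

On $[-\frac12,\frac12]$ we have $U_s''\in[B_s,b_1]$. For $\frac12\le|x|\le1$ we have $U_s''=b_1+O(r+|\alpha_s|+|g_s|)$. Fix $r$ small. Then, for all sufficiently small $\alpha$ and $g$, property (1) holds and
$$U_s''\ge B_s\ \text{ on }[-R,R],\qquad U_s''=B_s\ \text{ on }[-r,r].\tag{4.1}$$

Let $m\not\equiv0$ be smooth and $1$-periodic, supported where $\Gamma<0$, with $|m|\le r$. Determine $\alpha$ and $g$ by
$$U_s(m_s)=3q,\qquad U_s'(m_s)=-\frac{h_s}{1+h_s}\,\dot m_s.\tag{4.2}$$
They are as small as required if $q$ and $\|m\|_{C^1}$ are small. By (4.1) and (4.2),
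$$p(0,s)=3q+\frac h{1+h}m\dot m+\frac B2m^2.$$
We may take $m$ to vanish near $s=0$. Integration by parts then gives
$$\int_0^1e^{(1-\beta)s}p(0,s)\,ds=\int_0^1e^{(1-\beta)s}\Big(3q+\frac12\Gamma m^2\Big)ds.$$
Fixing $m$ and then taking $q>0$ small proves (2).

*Step 3: a lower barrier.* Let $Q_s(x)=2q+\frac{h_s}2\xi^2$, where $\xi=x-m_s$. For $|x|\le R$, (4.1) and (4.2) give
$$U(x)\ge3q+U'(m)\xi+\tfrac B2\xi^2,\qquad \xi U'(x)\ge\xi U'(m)+B\xi^2.$$
Consequently
$$\partial_sQ+Q-U'Q'-U\le-q-\big[(1+h)U'(m)+h\dot m\big]\xi+\tfrac12\big[\dot h+h-B(1+2h)\big]\xi^2=-q.$$

For $s_0\le s\le s_1$, the difference $v_s-U_{s+\varphi_0}$ is supported in $[-1,1]$ and is $O(\epsilon_0)$ in $C^1$. So, if $\epsilon_0$ is small, at these times we have
$$\frac d{ds}\big(e^sQ_{s+\varphi_0}(x_s)\big)\le e^sv_s(x_s)\qquad\text{whenever }|x_s|\le R.\tag{4.3}$$
On $[-R,R]$ we have $Q\le C_1R^2$, with $C_1$ independent of $R$. Since $b_1<1/2$, we can fix $R$ so that $C_1R^{2-1/b_1}\le q$.

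Because $v$ is bounded, (3) is immediate if $s_1\le s_0$. Otherwise let $s'$ be the first time in $[s_0,s_1]$ at which $|x_s|\le R$. The velocity is $-b_1x$ for $1\le|x|\le R$, so $[-R,R]$ is forward invariant. By (4.3),
$$\int_{s'}^{s_1}e^sv_s(x_s)\,ds\ge2qe^{s_1}-C_1R^2e^{s'}.$$
If $s'=s_0$, this and the boundedness of $v$ prove (3).

If $s'>s_0$, the path lies outside $[-R,R]$ on all of $[0,s')$, where $v=\phi\ge0$. It also needs time $b_1^{-1}\log R$ to travel from $|x|=R$ to $|x|=1$. Hence $C_1R^2e^{s'}\le C_1R^{2-1/b_1}e^{s_1}\le qe^{s_1}$, and (3) follows again. ∎

### 4.2. A clock for the adversary

**Lemma 4.2.** *Given $\kappa,\epsilon_0>0$, there are $n\in\mathbb N$ and $\Psi\in C^3(\mathbb T\times\mathbb T^n)$ with $\min\Psi=0$ such that, for every $c'>0$, there exist $T_0,\epsilon_1>0$ with the following property. Let $\rho$ be a population with uniform initial distribution, learning rate $c'/(1+t)$, and potentials $\Psi(\varphi,\zeta)+P_t(\varphi)$, where $t\mapsto P_t\in C^2(\mathbb T)$ is continuous. If $t\ge T_0$ and $\int_0^t\|P_u\|_{C^2}\,du\le\epsilon_1$, then*
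$$\int\operatorname{dist}_{\mathbb T}\big(\varphi,\log(1+t)\big)\,d\rho_t\le\epsilon_0.$$

*Proof.* *Step 1: a Gibbs measure that rotates.* On $\mathbb T\times\mathbb R^n$ define
$$\psi:=\varphi+4\log|\zeta|-\log\frac n{4\kappa}\pmod1,\qquad\Psi_0:=|\zeta|^4(2-\cos2\pi\psi),$$
with $\Psi_0=0$ at $\zeta=0$. Near $\zeta=0$ its derivatives of order $j$ are $O(|\zeta|^{4-j})$, so $\Psi_0\in C^3$. Let $\Psi=\Psi_0$ for $|\zeta|\le1/4$, and extend $\Psi$ smoothly and positively to the rest of the torus.

Let $G_t$ be the probability measure on $\mathbb T\times\mathbb R^n$ proportional to $e^{-\kappa t\Psi_0}$. In polar coordinates one finds that:

- the normalizing integral is a constant times $t^{-n/4}$;
- $\psi$ has density proportional to $(2-\cos2\pi\psi)^{-n/4}$;
- $Y:=\kappa t\Psi_0$ has the Gamma distribution with shape $n/4$ and scale $1$, independently of $\psi$.

Modulo $1$, we have
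$$\varphi-\log t=\psi+\log(2-\cos2\pi\psi)-\log(4Y/n).$$
The law of the right side does not depend on $t$, and it concentrates at $0$ as $n\to\infty$. Fix $n$ so that $\int\operatorname{dist}_{\mathbb T}(\varphi,\log t)\,dG_t\le\epsilon_0/(2e^2)$.

*Step 2: comparison with $\rho_t$.* For a point $x$, let $(x_u)_{u\le t}$ be the trajectory with $x_t=x$. By Liouville's formula, the density of $\rho_t$ is proportional to
$$F(x)=\exp\int_0^t\big[(\eta_u\Delta-\kappa)(\Psi+P_u)\big](x_u)\,du.$$
Integration by parts gives
$$\int_0^t\Psi(x_u)\,du=t\Psi(x)+\int_0^tu\eta_u\big[\nabla\Psi\cdot\nabla(\Psi+P_u)\big](x_u)\,du.$$
Since $\eta_u$ and $u\eta_u$ are at most $c'$, we can choose $\epsilon_1$ so that the terms involving $P$ contribute at most $1/2$ in absolute value to $\log F$. Thus
$$\Big|\log F(x)+\kappa t\Psi(x)-\int_0^t\eta_u\big(\Delta\Psi-\kappa u|\nabla\Psi|^2\big)(x_u)\,du\Big|\le\frac12.\tag{4.4}$$

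Let $\Omega_t=\{\Psi\le t^{-3/4}\}$. By (4.4), $F\le C(1+t)^Ce^{-\kappa t^{1/4}}$ outside $\Omega_t$.

For large $t$ and $x\in\Omega_t$, we have $|\zeta_t|\le t^{-3/16}$. Since $P$ does not depend on $\zeta$, we also have $|\dot\zeta_u|\le C\eta_u|\zeta_u|^3$. Therefore $|\zeta_u|^{-2}\ge t^{3/8}-C\log(1+t)$, which gives $|\zeta_u|\le2t^{-3/16}$ for all $u\le t$. The integral in (4.4) is then $O(t^{-3/8}\log t+t^{-1/8})$. So, for large $t$,
$$e^{-1}\le Fe^{\kappa t\Psi}\le e\qquad\text{on }\Omega_t.$$

For large $t$ we can identify $\Omega_t$ with $\{Y\le\kappa t^{1/4}\}$, whose $G_t$-measure tends to $1$. Hence $\int_{\Omega_t}F\ge C^{-1}t^{-n/4}$, and so $\rho_t(\Omega_t^c)\to0$. Moreover $\rho_t\le(e^2+o(1))G_t$ on $\Omega_t$. These estimates are uniform in $P$. Together with Step 1 and $\log(1+t)-\log t\to0$, they prove the lemma. ∎

### 4.3. Coupling the well and the clock

*Proof of Theorem 1.8.* In case (1), take $\beta=1$ and $\sqrt2-1<b_0<\min\{b,1/2\}$. In case (2), take $b_0<b$ with $\beta_*(b_0)>\beta$. Apply Lemma 4.1, and define $\epsilon>0$ by
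$$\frac{\int_0^1e^{(1-\beta)s}p(0,s)\,ds}{\int_0^1e^{(1-\beta)s}\,ds}=-4c\epsilon.\tag{4.5}$$
Decrease $\epsilon_0$ so that $\epsilon_0\|\partial_\varphi p\|_\infty\le c\epsilon$, and take $\Psi$ from Lemma 4.2. In case (2) set $J=1$. In case (1) choose $J$ so large that
$$\frac1J\sum_{j=0}^{J-1}p(0,\varphi+j/J)\le-3c\epsilon\qquad\text{for all }\varphi\in\mathbb T.\tag{4.6}$$

*Step 1: the game.* Let $\mathcal Z=\mathbb R^{1+n}/\ell\mathbb Z^{1+n}$, with points $\tilde z=\ell(\varphi,\zeta)$, and let $\Theta=\mathbb R/\ell'\mathbb Z$. Choose $R'$ with $\operatorname{supp}\phi\subset[-R',R']$. For $\ell'\ge4JR'$, place $J$ disjoint arcs $[\theta_j-R',\theta_j+R']$ in $\Theta$, and set
$$K(\theta,\tilde z):=\frac1c\sum_{j=0}^{J-1}\Big[\phi(\theta-\theta_j)+p\big(\theta-\theta_j,\varphi+j/J\big)\Big]-\Psi(\varphi,\zeta).$$
Then $|\partial_\theta^2K|\le\Lambda$ and $\|\nabla^2_{\tilde z}K\|\le C/\ell^2$. Here and below, constants do not depend on $\ell'$. Fix $\ell$ so that the curvature is at most $\Lambda$.

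In the coordinates $(\varphi,\zeta)$, the adversary is a population as in Lemma 4.2, with $c'=c/\ell^2$ and
$$P_t(\varphi)=-\frac1c\sum_j\int p(\theta-\theta_j,\varphi+j/J)\,d\nu_t(\theta).$$
Let $T_0$ and $\epsilon_1$ be the corresponding constants. With $I:=\bigcup_j[\theta_j-1,\theta_j+1]$, we have $\|P_t\|_{C^2}\le C\nu_t(I)$.

*Step 2: the learner leaves the wells.* Suppose that $\int_0^t\|P_u\|_{C^2}\,du\le\epsilon_1$. Then the conclusion of Lemma 4.2 holds at all times in $[T_0,t]$.

Drop the constant $-\int\Psi\,d\pi_t$ from the learner's potential. In the time $s=\log(1+t)$, its particles in the $j$-th arc move as in Lemma 4.1(3), with $\varphi_0=j/J$ and $e^{s_0}=1+T_0$. Every particle that lies in $I$ at time $t$ therefore has
$$A_t\ge c^{-1}\big(q(1+t)-C(1+T_0)\big).$$
These particles started in the arcs, which have initial mass $2JR'/\ell'$. The particles outside the arcs have initial mass at least $1/2$, do not move, and have $A_t=0$. By (2.1),
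$$\nu_t(I)\le\frac C{\ell'}\,e^{-\kappa qt/c}.\tag{4.7}$$
The same bound holds at all earlier times. For large $\ell'$ it implies $\int_0^t\|P_u\|_{C^2}\,du\le\epsilon_1/2$. By continuity, the hypothesis of this step holds for all $t$, and so does (4.7).

*Step 3: the gap.* Let $\pi^*$ be supported on $\{\Psi=0\}$. Since $\phi\ge0$, (4.7) gives $\mathcal U(\pi^*,\nu_t)\ge-\epsilon$ for all $t$, once $\ell'$ is large.

In case (1), let $\nu^*=\frac1J\sum_j\delta_{\theta_j}$. By (4.6), $\mathcal U(\pi,\nu^*)\le-3\epsilon$ for every $\pi$. So every mixture of the trajectory has gap at least $2\epsilon$.

In case (2), for $t\ge T_0$ we have $\mathcal U(\pi_t,\delta_{\theta_0})\le c^{-1}p(0,\log(1+t))+\epsilon$. Also $w_t\,dt=e^{(1-\beta)s}\,ds$, which has infinite total mass. Along the times $t=e^i-1$, $i\in\mathbb N$, periodicity and (4.5) give $\limsup\mathcal U(\bar\pi^w_t,\delta_{\theta_0})\le-3\epsilon$. The upper limit of the gap is therefore at least $2\epsilon$. ∎

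### 4.4. Confined domains and large learning rates

*Proof of Theorem 1.9.* Let $\omega$ be large and $I=[-\omega,\omega]$. On $I$ put $a(x)=x$ and $\phi(x)=(x^2-1)^2/4$, and let
$$K(x,y)=\omega\,a(x)a(y)+\phi(x)-\phi(y).$$
The first game is played on $I\times I$. For the second, view $I$ as an arc in a circle of length $4\omega$. Extend $a$ and $\phi$ smoothly, with $|a|\le2\omega$ and with $\phi\ge\phi(\omega)$ outside $I$. In both games the velocities point into $I$ at its endpoints, because $\omega^3-\omega>2\omega^2$.

Let $x_t$ and $y_t$ be the characteristics of the two players starting at $\sqrt{4/3}$ and $0$. Put
$$\mathcal D_t:=W_1(\nu_t,\delta_{x_t})+W_1(\pi_t,\delta_{y_t}).$$
Choose $\epsilon_2\in(0,1/2)$ so that $\omega\operatorname{Lip}(a)\epsilon_2$ and $\operatorname{Lip}(\phi)\epsilon_2$ are at most $1/100$. We work on a time interval $[0,T]$ on which $\mathcal D_t\le\epsilon_2$. In Steps 1 and 2, dots denote derivatives in $\tau=\tau_t$, and the implicit constants are absolute.

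*Step 1: the reference pair stays in an annulus.* Let $Z=x+iy$ and $\varrho=|Z|^2$. While $\varrho\le2$, we have $\dot Z=i\omega Z-\phi'(x)-i\phi'(y)+\mathsf e$ with $|\mathsf e|\le1/100$. Thus
$$\dot\varrho=2\varrho-\tfrac32\varrho^2-\tfrac12\operatorname{Re}Z^4+2\operatorname{Re}(\bar Z\mathsf e),\qquad\tfrac d{d\tau}\operatorname{Im}Z^4=4\omega\operatorname{Re}Z^4+O(1).$$
The corrected quantity $\tilde\varrho=\varrho+\operatorname{Im}Z^4/(8\omega)$ therefore satisfies
$$\big|\dot{\tilde\varrho}-\tfrac32\tilde\varrho(\tfrac43-\tilde\varrho)\big|\le\tfrac3{100}+O(1/\omega).$$
For large $\omega$ it cannot leave $[\frac43-\frac1{10},\frac43+\frac1{10}]$. Hence $\frac76\le\varrho\le\frac32$.

*Step 2: contraction in $I$.* Let $x+\xi\in I$ be another learner particle. Then $\dot\xi=-\xi(3x^2-1+3x\xi+\xi^2)$. Let $\hat\xi$ be the projection of $\xi$ onto $[-4,4]$, and put
$$G=\log|\xi|+\omega^{-1}\big(\tfrac32xy+3y\hat\xi\big).$$
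The derivatives of $xy$ and $y\hat\xi$ are $\omega(x^2-y^2)+O(1)$ and $\omega x\hat\xi+O(1)$. So, almost everywhere,
$$\dot G=1-\tfrac32\varrho-\big[\xi^2+3x(\xi-\hat\xi)\big]+O(1/\omega)\le-\tfrac12,$$
since $3|x|\le4$ makes the bracket nonnegative. Thus a particle that is in $I$ at time $t'$ satisfies
$$|\xi_t|\le2e^{-(\tau_t-\tau_{t'})/2}|\xi_{t'}|\qquad(t\ge t').\tag{4.8}$$
The symmetry $(x,y)\mapsto(y,-x)$ gives the same estimate for the adversary. We now fix $\omega$, also requiring $\phi(\omega)\ge2+2\omega(2\omega+2)$.

*Step 3: control of the masses.* We treat the learner; the adversary is identical. Let $S_t(\theta)=A_t(\theta)-A_t(x_0)$. For every $\theta$ we have $\operatorname{dist}(X_t(\theta),x_t)\le2\omega\operatorname{dist}(\theta,x_0)$. This follows from (4.8) if $\theta\in I$, and from $\operatorname{dist}(\theta,x_0)\ge1$ otherwise. Also $\nu_0(I)\ge1/2$. So if
$$S_t\ge-C_1\ \text{ everywhere},\qquad S_t\le C_1\ \text{ on }I,\tag{4.9}$$
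for both players, then (2.1) gives $\mathcal D_t\le4\omega e^{2\kappa C_1}\mathcal D_0$.

Choose $C_0>2$ so that $4\omega e^{-C_0/2}\le\epsilon_2/4$ and $4\omega L\le C_0/2-1$.

In the first game, let $t_1$ satisfy $\tau_{t_1}=C_0$. For $t\le t_1$, (4.9) holds with $C_1=2Mt_1$. For $t\ge t_1$, (4.8) gives $\mathcal D_t\le\epsilon_2/2$ directly.

In the second game, choose $t_1>0$ with $t\eta_t\ge C_0$ for $t\ge t_1$. Consider a particle that is in $I$ at a time $t'\ge t_1$. By (4.8), its value of $S$ changes afterwards by at most
$$\int_{t'}^\infty4\omega L\,(t'/t)^{C_0/2}\,dt\le t'.$$
While a particle is outside $I$, the bound $|\int a\,d\pi_t|\le2$ gives $\frac d{dt}S_t\ge\phi(\omega)-1-2\omega(2\omega+2)\ge1$. Hence a particle that is still outside $I$ at time $t_1$ always has $S_t\ge0$. All other particles have $|S_t|\le(2M+1)t_1$. So (4.9) holds throughout $[0,T]$.

In both games, if $\mathcal D_0$ is small enough, independently of $T$, then $\mathcal D_t\le\epsilon_2/2$ on $[0,T]$. By continuity, $\mathcal D_t\le\epsilon_2$ for all $t$. Smooth positive densities can make $\mathcal D_0$ arbitrarily small.

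*Step 4: the gap.* For $\pi^*=\nu^*=\frac12(\delta_{-1}+\delta_1)$,
$$\mathcal U(\pi^*,\nu_t)-\mathcal U(\pi_t,\nu^*)=\int\phi\,d\nu_t+\int\phi\,d\pi_t\ge\frac{(\varrho-2)^2}8-\frac1{100}>\frac1{50}.$$
The left side is linear in $(\pi_t,\nu_t)$, so the bound passes to all mixtures. ∎

## 5. Conclusions

The dynamics (1.1) reach exact Nash equilibria with learning rates that do not depend on a target accuracy. Under a confining boundary condition, some bound on the total learning rate remains necessary. On tori the total may be infinite, and the critical schedule is $(\sqrt2-1)/(\Lambda(1+t))$.

This threshold is a worst case over all games. The examples in Theorem 1.8 use a high-dimensional adversary that is indifferent among a circle of strategies. We do not know whether the constant improves in a fixed dimension or when the equilibrium is unique. Our results are also in continuous time, and we leave open their analogues for discrete steps and stochastic gradients.

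## Appendix A. Auxiliary results

### A.1. Well-posedness

We recall the fixed point argument of [4, section 3.1] in a form that also covers tori. Given a continuous curve in $\mathcal P_\mu\times\mathcal P(\Theta)$ on $[0,T]$, compute its first variations and define a new curve by (2.1).

Suppose that two input curves are at $W_1$-distance $d(s)$ at time $s$. By Gronwall's inequality, their flows at time $t$ differ by at most $C_T\int_0^td(s)\,ds$, uniformly in $z$ and in the starting point. The same then holds for $A_t$, for the normalized weights in (2.1), and hence for the output curves in $W_1$. A sufficiently high iterate of this map is therefore a contraction. Differentiating (2.1) shows that the unique fixed point solves (1.1) weakly.

### A.2. Best responses stay away from the boundary

A vector $v$ *points into the interior* at $x\in\partial\mathcal X$ if there is $r>0$ such that $x'+sv'\in\mathcal X$ whenever $x'\in\mathcal X$, $|x'-x|<r$, $|v'-v|<r$ and $0\le s<r$. For a $C^1$ boundary with outer normal $\mathsf n$, this means $v\cdot\mathsf n<0$. It follows from the definition that these vectors form an open convex cone that does not contain $0$.

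**Lemma A.1.** *Assume (C). There is $\delta>0$, depending only on $\mathcal U$ and the domains, such that for every population and every $t>0$, all minimizers of $\int_0^tV_s\,ds$ lie at distance at least $\delta$ from $\partial\mathcal X$.*

*Proof.* Fix a player, and let $\mathcal V$ be the set of its possible potentials as $\pi$, $\nu$ and $z$ vary. By Assumption 1.1, $\mathcal V$ is the continuous image of a compact set in $C^1(\mathcal X)$. The set $\mathcal K$ of barycenters of probability measures on $\mathcal V$ is therefore compact. Up to an additive constant, it contains $\frac1t\int_0^tV_s\,ds$.

Let $V\in\mathcal K$ and $x\in\partial\mathcal X$. By convexity, $-\nabla V(x)$ points into the interior and is nonzero. So $V$ decreases in that direction, and $x$ is not a minimizer. The set of all minimizers of members of $\mathcal K$ is compact and disjoint from $\partial\mathcal X$, so its distance to $\partial\mathcal X$ is positive. Take $\delta$ to be the smaller of the two players' distances. ∎

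If one assumes only that the domains are invariant under the flows, the estimate in Theorem 1.4 still holds with $\delta=0$: take $x=y$ in its proof.
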